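# On What Stein Estimators Learn in Shallow Neural Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Stein discrepancy estimators train an energy-based model without sampling from it. For shallow ReLU energies on the sphere $\mathbb S^d$, their known guarantees are stated in the discrepancy that was minimized. We ask whether these estimators learn the distribution, and find that the answer depends on the critic. With ReLU critics that have a bias, the KL divergence between two models of bounded norm is at most a dimension-free multiple of their Stein discrepancy. In fixed dimension the best exponent in this comparison is exactly $\frac{d+3}{d+2}$, and the estimator attains the nearly minimax KL rate $n^{-\frac{d+3}{2d+4}}$. Without the bias, the estimator converges at rate $n^{-1/4}$ or faster on non-symmetric targets, but is inconsistent on the uniform distribution. With a Gaussian kernel critic, its KL error on the uniform distribution exceeds an inverse power of $\log n$.

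## 1 Introduction

A generative model is useful to the extent that its distribution resembles that of the data. For energy-based models (EBMs), whose densities are proportional to $e^{-f}$, maximum likelihood pursues this goal in Kullback–Leibler (KL) divergence, but needs samples from the model throughout training. Stein discrepancies remove this need. They test an integration by parts identity against a class of vector fields, called critics, and involve only $\nabla f$.

Domingo-Enrich, Bietti, Vanden-Eijnden and Bruna (2021), henceforth DBVB, analyze both approaches for energies in a ball of $\mathcal F_1$, the variation-norm space of shallow ReLU networks. They obtain the same dimension-free exponent for maximum likelihood, for the $\mathcal F_1$ Stein discrepancy, and for the kernelized Stein discrepancy (KSD). Each estimator, however, is scored by its own training criterion. A fast rate may therefore mean that the distribution has been learned, or only that the critic cannot see the error.

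In this paper we score the Stein estimators in KL divergence. Our contributions are the following.

- We prove a log-Sobolev inequality on $\mathcal F_1$ balls in which the Fisher information is replaced by the Stein discrepancy of ReLU critics with a bias (Theorem 1). We find its exact exponent in every dimension $d\ge2$ (Theorem 2). The resulting estimator converges in KL faster than $n^{-1/2}$ (Corollary 1).
- We determine which targets are identified by the bias-free critics of DBVB. Their estimator has a dimension-free rate exponent when the target is not antipodally symmetric, and is inconsistent on the uniform target (Theorem 3).
- We show that no twice continuously differentiable kernel admits such an inequality with a dimension-free exponent (Proposition 1). For smooth rotation-invariant kernels, both KSD estimators of DBVB converge more slowly than every power of $n$, even on the uniform target (Theorem 4).

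## 2 Related work

Minimum Stein discrepancy estimation is well understood for parametric models (Barp et al., 2019; see Liu et al., 2026, Section 6.4.2). Neural critics were used to train EBMs by Grathwohl et al. (2020). Recent minimax results concern estimating the value of a KSD (Cribeiro-Ramallo et al., 2026; Gogolashvili, 2026). We are not aware of earlier upper or lower KL rates for the Stein estimators of DBVB.

The closest work is Domingo-Enrich and Mroueh (2021). They use spherical harmonics to construct pairs of measures whose $\mathcal F_1$ Stein discrepancy is exponentially larger than its kernel counterpart. They also show that integral probability metrics built from bias-free networks fail to separate measures on the sphere. Theorem 3(ii) is a Stein version of that obstruction. Proposition 1 is in the spirit of their separation and of Barron's (1993) lower bound for linear approximation. Their results do not bound KL or analyze the estimators.

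A second line of work compares KL with Stein discrepancies. Duncan et al. (2023) formulated a Stein log-Sobolev inequality for kernels. Carrillo et al. (2024) proved it on $\mathbb R^d$ for target-weighted kernels with quadratic Fourier decay, which are singular for $d\ge2$, and disproved it for classes of smoother kernels. The resolvent in our proof has the same decay, but we use it to select a critic within a fixed class of bounded statistical complexity. The inequality of Ledoux et al. (2015) concerns a different discrepancy, defined through Stein kernels.

Finally, Koehler et al. (2023) showed that isoperimetric constants govern the efficiency of score matching, and such constants appear here too. Nonparametric guarantees are known for score matching in kernel exponential families (Sriperumbudur et al., 2017) and for diffusion models with Barron-type targets (Cole and Lu, 2024).

## 3 Setting

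**Notation.** Throughout, $d\ge2$ and $\tau$ is the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. The operators $\nabla$, $\operatorname{div}$ and $\Delta$ are Riemannian, and $P=I-xx^\top$ is the tangent projection. We write $\nu(\phi)=\int\phi\,d\nu$, $\|\cdot\|_2$ for the $L^2(\tau)$ norm, and $V(\phi)=\operatorname{Var}_\tau\phi$. The empirical measure of $n$ independent samples is $\nu_n$. Constants $c,C$ may depend on $d$, the radius $\beta$ and the kernel, unless they are called universal.

### 3.1 Energy classes

Let $\sigma(t)=\max(t,0)$. Put $\sigma_\theta(x)=\sigma(\theta\cdot x)$ for $\theta\in\mathbb S^d$, and $\sigma_\omega(x)=\sigma(\omega\cdot(x,1))$ for $\omega\in\mathbb S^{d+1}$. Following Bach (2017), $\mathcal F_1$ consists of the functions $\int\sigma_\theta\,d\gamma(\theta)$, normed by the least total variation of $\gamma$. The space with biases, $\mathcal F_1^b$, is defined in the same way from the $\sigma_\omega$. At kinks we use symmetric derivatives, so $\sigma'(0)=1/2$.

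Unless stated otherwise, energies lie in the ball $\mathcal F$ of $\mathcal F_1$ with fixed radius $\beta>0$. Each $f\in\mathcal F$ satisfies $|f|,|\nabla f|\le\beta$. Since $\sigma(t)=(|t|+t)/2$, it splits as
$$f(x)=f_e(x)+a_f\cdot x,\qquad f_e\text{ even}.$$
The Gibbs measure $d\nu_f\propto e^{-f}d\tau$ is antipodally symmetric exactly when $a_f=0$.

For $f,g\in\mathcal F$, Taylor's formula gives $\mathrm{KL}(\nu_f\|\nu_g)=\int_0^1(1-s)\operatorname{Var}_{\nu_{(1-s)f+sg}}(f-g)\,ds$. Hence
$$\tfrac12e^{-2\beta}V(f-g)\le \mathrm{KL}(\nu_f\|\nu_g)\le\tfrac12e^{2\beta}V(f-g).\tag{1}$$
The same holds on the ball of $\mathcal F_1^b$ with $\sqrt2\beta$ in place of $\beta$.

Let $\kappa_P(\nu)$ and $\kappa_{LS}(\nu)$ be the least constants $\kappa\ge1$ such that, respectively,
$$\operatorname{Var}_\nu\phi\le\frac\kappa d\,\nu(|\nabla\phi|^2),\qquad \mathrm{KL}(\rho\|\nu)\le\frac\kappa{2d}\,\rho\Big(\Big|\nabla\log\frac{d\rho}{d\nu}\Big|^2\Big)$$
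for all $\phi$ and $\rho$. Both equal $1$ for $\tau$. By the Holley–Stroock principle, adding $r$ to the energy multiplies them by at most $e^{\sup r-\inf r}$ (Bakry et al., 2014). In particular they are at most $e^{2\beta}$ on $\mathcal F$.

### 3.2 Stein estimators

For $h:\mathbb S^d\to\mathbb R^{d+1}$, the trace of the Stein operator of DBVB is
$$\mathcal A_gh=\sum_i\nabla_ih_i-(d\,x+\nabla g)\cdot h=\operatorname{div}(Ph)-\nabla g\cdot h.$$
Integration by parts gives
$$\nu_f(\mathcal A_gh)=\nu_f\big(\nabla(f-g)\cdot h\big).\tag{2}$$
A normed function space defines a critic norm $\|h\|=(\sum_i\|h_i\|^2)^{1/2}$ and a discrepancy $\mathrm{SD}(\nu,\nu_g)=\sup_{\|h\|\le1}\nu(\mathcal A_gh)$. We consider three choices.

- The space $\mathcal F_1$ gives $\|h\|_0$ and $\mathrm{SD}_0$. This is the $\mathcal F_1$ Stein discrepancy of DBVB.
- The space $\mathcal F_1^b$ gives $\|h\|_b$ and $\mathrm{SD}_b$.
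- The reproducing kernel Hilbert space of a kernel $k$ gives $\sqrt{\mathrm{KSD}}$.

The neural estimators minimize $\mathrm{SD}_0(\nu_n,\nu_g)$ or $\mathrm{SD}_b(\nu_n,\nu_g)$ over $g\in\mathcal F$. The *V-statistic* KSD estimator minimizes $\mathrm{KSD}(\nu_n,\nu_g)$, which is an average over pairs of samples. The *U-statistic* KSD estimator minimizes the average over distinct pairs.

Since infima need not be attained, an estimator means any measurable $\hat f$ whose objective is within $n^{-2}$ of the infimum. We write $\hat\nu=\nu_{\hat f}$.

## 4 Statistical guarantees in KL divergence

We treat the three critics in turn. Complete proofs are in the appendices.

### 4.1 Neural critics with a bias

**Theorem 1.** *There is a universal $C$ such that, for all $f,g\in\mathcal F$,*
$$\operatorname{Var}_{\nu_f}(f-g)\le C\,\kappa_P(\nu_f)\,\beta\,(1+\beta/d)\;\mathrm{SD}_b(\nu_f,\nu_g),$$
$$\mathrm{KL}(\nu_f\|\nu_g)\le C\,\kappa_{LS}(\nu_g)\,\beta\,(1+\beta/d)\;\mathrm{SD}_b(\nu_f,\nu_g).$$
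*For $f,g$ in the ball of radius $\beta$ of $\mathcal F_1^b$, both bounds hold with $(1+\beta/d)^2$ in place of $1+\beta/d$.*

**Proof sketch.** By (2), the critic $\nabla(f-g)$ would return the Fisher information. It is typically discontinuous, and hence not admissible. We instead smooth $f-g$ with the resolvent of the Laplacian, at the fixed scale $1/(\beta+d)$. The resolvent acts on each neuron separately, so the new critic has controlled norm. An integration by parts shows that this one critic detects both the smoothed error and the part removed by smoothing.

The power $1$ of $\mathrm{SD}_b$ is the best that holds in all dimensions, as the next result shows.

**Theorem 2.** *For all $f,g\in\mathcal F$,*
$$\mathrm{KL}(\nu_f\|\nu_g)\le C(d,\beta)\;\mathrm{SD}_b(\nu_f,\nu_g)^{\frac{d+3}{d+2}}.$$
*For every $d\ge2$ and $\beta>0$, the inequality fails with any larger exponent, even for $f=0$.*

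**Corollary 1.** *Let $\nu=\nu_f$ with $f\in\mathcal F$, and let $\kappa=\sup_{g\in\mathcal F}\kappa_{LS}(\nu_g)$. With probability at least $1-\delta$, the $\mathrm{SD}_b$ estimator satisfies*
$$\mathrm{KL}(\nu\|\hat\nu)\le\min\left\{C\kappa\beta(\beta+d)^2\sqrt{\frac{\log(e/\delta)}n},\ \ C(d,\beta)\Big(\frac{\log(e/\delta)}n\Big)^{\frac{d+3}{2d+4}}\right\},$$
*where the first constant is universal. The first bound also holds for $\operatorname{Var}_\nu(\hat f-f)$, with $\kappa_P(\nu)$ in place of $\kappa$.*

The first bound has the same order in $n$ as DBVB's bound for maximum likelihood. Its constant is polynomial in $d$ even for $\beta=O(\sqrt{d\log d})$, because the Lipschitz transport maps of Fathi et al. (2024) give $\kappa\le\exp(C(1+\beta^2/d))$ for $d\ge3$, with $C$ universal.

The second bound is nearly minimax. The class $\mathcal F$ contains a ball of even functions of Sobolev smoothness $(d+3)/2$ (Lemma 1). The classical lower bound for such densities is $n^{-\frac{d+3}{2d+3}}$ (Tsybakov, 2009, Chapter 2, with bumps placed in antipodal pairs). The two exponents differ by less than $1/(4d)$.

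The first bound extends to energies in $\mathcal F_1^b$, with an extra factor $1+\beta/d$. This covers sums of sufficiently smooth potentials of low-dimensional projections, whose norm is bounded independently of $d$ (Bach, 2017).

### 4.2 Neural critics without a bias

A bias-free critic is the sum of an even field and a linear one, whereas the gradient of an even energy is odd. Apart from finitely many moments, such a critic sees an even error only through the asymmetry of the target.

**Theorem 3.** *Let $f\in\mathcal F$.*

*(i) If $a_f\ne0$, then $\mathrm{KL}(\nu_f\|\nu_g)\le C(d,\beta,|a_f|)\,\mathrm{SD}_0(\nu_f,\nu_g)^{1/2}$ for all $g\in\mathcal F$. The $\mathrm{SD}_0$ estimator of $\nu_f$ has KL error $O_P(n^{-1/4})$.*

*(ii) If $a_f=0$ and $\|f\|_{\mathcal F_1}<\beta$, there is $g\in\mathcal F$ with $\nu_g\neq\nu_f$ and $\mathrm{SD}_0(\nu_f,\nu_g)=0$.*

*(iii) For samples from $\tau$, there is $c>0$ such that every $\mathrm{SD}_0$ estimator satisfies*
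$$\liminf_{n\to\infty}\mathbb P\big(\mathrm{KL}(\tau\|\hat\nu)\ge c\big)\ge c.$$

Part (iii) does not follow from (ii), since the empirical objective could in principle select the correct population minimizer. The proof shows that, with probability bounded below, sampling noise favors a wrong one.

### 4.3 Kernel critics

The first result limits what any bound on a KSD can imply.

**Proposition 1.** *Let $k$ be any $C^2$ positive definite kernel. For every integer $K\ge1$ there is $g\in\mathcal F$ with*
$$\mathrm{KL}(\tau\|\nu_g)\ge cK^{-3},\qquad \mathrm{KSD}(\tau,\nu_g)\le CK^{-(d+3)}.$$

The analogue of Theorem 2 for $\sqrt{\mathrm{KSD}}$ therefore has exponent at most $6/(d+3)$. Even a guarantee $\mathrm{KSD}=O(1/n)$ cannot certify a KL error of smaller order than $n^{-3/(d+3)}$. For smooth kernels, the estimators themselves do much worse than this.

**Assumption 1.** The kernel is rotation-invariant. Its eigenvalues $\hat k_\ell$ on the spherical harmonics of degree $\ell$ are positive and decay faster than every power of $\ell$.

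The Gaussian and inverse multiquadric kernels satisfy this assumption with $\hat k_\ell\le Ce^{-c\ell}$.

**Theorem 4.** *Let Assumption 1 hold, let the samples come from $\tau$, and let $\hat\nu$ be either KSD estimator. For every $\varepsilon>0$,*
$$\mathbb P\big(\mathrm{KL}(\tau\|\hat\nu)\ge n^{-\varepsilon}\big)\to1.$$
*If $\hat k_\ell\le Ce^{-c\ell}$, then*
$$\mathbb P\big(\mathrm{KL}(\tau\|\hat\nu)\ge(\log n)^{-2d-7}\big)\to1.$$
*Both conclusions also hold for the U-statistic estimator over the ball of $\mathcal F_1^b$.*

**Proof sketch.** Remove the low frequencies from a single neuron. The result has bounded $\mathcal F_1$ norm and is almost invisible to the population KSD. Its gradients at the samples can nevertheless cancel part of the sampling noise. An energy very close to a constant cannot achieve the same cancellation, so the estimator must stay away from constants.

## 5 Conclusions and discussion

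Estimators that have the same rate in their own discrepancies can behave very differently in KL. On one class of shallow energies we found a nearly minimax rate, inconsistency, and a logarithmic lower bound, by changing only the critic. In particular, a feature-learning energy does not overcome the curse of dimensionality when it is fitted with a fixed smooth kernel.

Our upper bounds assume a well-specified model, and we make no claim about the cost of optimizing over critics. Theorem 4 concerns a fixed radius, a fixed kernel and nearly exact minimization. It does not contradict the good KSD performance in the experiments of DBVB, which use gradient descent and a validated penalty. We do not know whether the $\mathrm{SD}_b$ estimator attains the exact minimax rate. Theorem 2 shows that a better comparison inequality cannot close the remaining gap.

## A Preliminary lemmas

Let $(Y_{\ell j})_{j\le N_\ell}$ be an orthonormal basis of the spherical harmonics of degree $\ell$, and let $\Pi_\ell$ be the corresponding projection. We use the following standard facts.

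- We have $N_\ell\asymp\ell^{d-1}$ and $\|\nabla Y_{\ell j}\|_2^2=\ell(\ell+d-1)$. The components of $\nabla Y_{\ell j}$ contain only the degrees $\ell\pm1$.
- Convolution with $\sigma$ multiplies degree $\ell$ by a number $\hat\sigma_\ell$, which is nonzero exactly on $\mathcal I=\{0,1,2,4,6,\dots\}$. For even $\ell\ge2$, $|\hat\sigma_\ell|\asymp\ell^{-(d+3)/2}$ (Bach, 2017, Appendix D).
- Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $S_K=\sum_\ell\chi(\ell/K)\Pi_\ell$ is convolution with a zonal kernel whose $L^1$ norm is bounded uniformly in $K$ (Dai and Xu, 2013, Section 2.6).

Define the high-pass neuron $\phi_{\theta,K}=(I-S_K)\sigma_\theta$.

**Lemma 1.**

*(a) $\|\phi\|_{\mathcal F_1^b}\le C\|\phi\|_{H^{(d+3)/2}}$ for all $\phi$. The same bound holds for $\|\phi\|_{\mathcal F_1}$ if $\phi$ contains only degrees in $\mathcal I$.*

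*(b) $\|\phi_{\theta,K}\|_{\mathcal F_1}\le C$, $V(\phi_{\theta,K})\asymp K^{-3}$ and $\|\nabla\phi_{\theta,K}\|_2^2\asymp K^{-1}$.*

*(c) If $v=\nabla_i\sigma_\omega$ or $v=x_i\sigma_\omega$, then $\|\Pi_{\ge K}v\|_2^2\le C/K$, uniformly in $\omega$.*

*Proof.* (a) If $\phi$ contains only degrees in $\mathcal I$, it is represented by the density $\sum_{\ell\in\mathcal I}\hat\sigma_\ell^{-1}\Pi_\ell\phi$, whose $L^2$ norm obeys the bound. For general $\phi$, identify $\mathbb S^d$ with the hypersurface $\{(x,1)/\sqrt2\}$ of $\mathbb S^{d+1}$. The inverse trace theorem, a cutoff and an antipodal reflection extend $\phi$ boundedly to an even function in $H^{(d+4)/2}(\mathbb S^{d+1})$. Apply the first case in dimension $d+1$.

(b) Zonal convolutions commute, so $S_K\sigma_\theta$ is represented by the kernel of $S_K$ centered at $\theta$. The other claims follow from $\|\Pi_\ell\sigma_\theta\|_2^2=N_\ell\hat\sigma_\ell^2\asymp\ell^{-4}$ for even $\ell\ge2$.

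(c) Almost everywhere, $v$ is the indicator of a cap times a function with bounded $C^1$ norm. Let $(X_s)$ be the stationary diffusion with generator $\Delta$, and take $s=K^{-2}$. Then
$$\|\Pi_{\ge K}v\|_2^2\le C\langle v,v-e^{s\Delta}v\rangle=\tfrac C2\,\mathbb E\big(v(X_0)-v(X_s)\big)^2.$$
The distance $D$ between $X_0$ and $X_s$ is independent of $X_0$ and has mean at most $C/K$. The $D$-neighborhood of the boundary of a cap has measure at most $CD$. So the expectation is at most $C/K$. ∎

We also need a deviation bound that is uniform over the energy as well as the critic.

**Lemma 2.** *There is a universal $C$ such that, for any probability measure $\nu$, with probability at least $1-\delta$,*
$$\sup_{\|g\|_{\mathcal F_1^b}\le\beta,\ \|h\|_b\le1}|(\nu_n-\nu)(\mathcal A_gh)|\le\epsilon_n:=C\,d\,(\beta+d)\sqrt{\log(e/\delta)/n}.$$
*If $\nu=\nu_f$ with $f$ in the energy class, then on this event each neural estimator satisfies $\mathrm{SD}(\nu,\hat\nu)\le3\epsilon_n$ in its own discrepancy.*

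*Proof.* Expand $g$ and the $h_i$ in neurons. Since $\sum_i\|h_i\|\le\sqrt{d+1}$, the supremum is at most
$$\sqrt{d+1}\,(1+d+\beta)\sup_{\phi\in\mathcal G}|(\nu_n-\nu)(\phi)|,$$
where $\mathcal G$ consists of the functions $e\cdot\nabla\sigma_\omega$, $(e\cdot x)\sigma_\omega$ and $(e\cdot\nabla\sigma_{\omega'})\sigma_\omega$ with $|e|=1$.

These functions are bounded by $\sqrt2$. Their subgraphs are described by a bounded number of polynomial inequalities of bounded degree in $O(d)$ parameters, so they have VC dimension $O(d)$ (Goldberg and Jerrum, 1995). The entropy bound for VC classes (van der Vaart and Wellner, 1996) and McDiarmid's inequality bound the last supremum by $C\sqrt{(d+\log(1/\delta))/n}$.

Finally, $\mathrm{SD}(\nu,\hat\nu)\le\mathrm{SD}(\nu_n,\hat\nu)+\epsilon_n\le\mathrm{SD}(\nu_n,\nu)+n^{-2}+\epsilon_n\le3\epsilon_n$. ∎

## B Proofs of Section 4.1

Let $R_\lambda=\lambda(\lambda-\Delta)^{-1}$. Constants in the next lemma and in the proof of Theorem 1 are universal.

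**Lemma 3.** *Let $\lambda\ge d^2$ and $u\in\mathcal F_1^b$. Then $\|u-R_\lambda u\|_\infty\le3\|u\|_{\mathcal F_1^b}/\sqrt\lambda$, and $\nabla R_\lambda u=Ph$ for a critic with*
$$\|h\|_b\le C(\lambda/d)\|u\|_{\mathcal F_1^b}.$$
*If $u\in\mathcal F_1$, one can instead achieve $\|h\|_b\le C\sqrt\lambda\,\|u\|_{\mathcal F_1}$.*

*Proof.* By linearity and Minkowski's inequality, it suffices to treat one neuron $u=\sigma(t-c)$, where $t=\theta\cdot x$ and $|\theta|=1$. The bias-free case is $c=0$.

We have $R_\lambda u(x)=\mathbb E_xu(X_T)$, where $X$ has generator $\Delta$ and $T$ is an independent exponential time of mean $1/\lambda$. The process $\theta\cdot X_s$ has drift at most $d$ in absolute value and quadratic variation rate at most $2$. Thus
$$\|u-R_\lambda u\|_\infty\le d/\lambda+\sqrt{2/\lambda}\le3/\sqrt\lambda.$$

Affine functions are handled by constant critics, since $R_\lambda t=\lambda t/(\lambda+d)$. Using $\sigma(y)=y+\sigma(-y)$, we may therefore assume $0\le c<1$. By symmetry and elliptic regularity, $R_\lambda u=W(t)$, where $W\in C^2[-1,1]$ is smooth away from $c$, including at the endpoints. Put $\psi=W'$ and $z=W''$. The resolvent equation and, for $t\ne c$, its first two derivatives are
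$$\lambda W-(1-t^2)z+d\,t\psi=\lambda\sigma(t-c),\tag{3}$$
$$(\lambda+d)\psi-(1-t^2)z'+(d+2)tz=\lambda\mathbf 1_{t>c},\tag{4}$$
$$(\lambda+2d+2)z-(1-t^2)z''+(d+4)tz'=0.\tag{5}$$

At a maximum of $|\psi|$ we have $t\psi z\ge0$ and $(1-t^2)\psi z'\le0$, using a one-sided derivative at $c$. So (4) gives $|\psi|\le\lambda/(\lambda+d)$.

Let $m=(1-t^2)^{(d+4)/2}$. By (5),
$$(mzz')'=m(z')^2+(\lambda+2d+2)\frac{mz^2}{1-t^2}\ge0$$
on each side of $c$, and $mzz'$ vanishes at $\pm1$. Hence $|z|$ is nondecreasing on $[-1,c]$ and nonincreasing on $[c,1]$. It follows that $|z(-1)|+\mathrm{TV}(z)\le2|z(c)|$.

If $c\le1/2$, then (3) at $c$ gives $|z(c)|\le\frac43(d/2+3\sqrt\lambda)\le5\sqrt\lambda$. If $c>1/2$, then (4) at $c+$, together with $z(c)z'(c+)\le0$, gives $(d+2)c|z(c)|\le2\lambda$. In both cases $|z(c)|\le5\lambda/d$.

Finally,
$$\psi(t)=\psi(-1)+z(-1)\sigma(t+1)+\int_{-1}^1\sigma(t-y)\,dz(y).$$
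So $h=\theta\,\psi(\theta\cdot x)$ satisfies $Ph=\nabla R_\lambda u$ and $\|h\|_b\le1+2\sqrt2|z(c)|$. ∎

### Proof of Theorem 1

Set
$$\nu=\nu_f,\quad u=f-g,\quad\lambda=(\beta+d)^2,\quad w=R_\lambda u,\quad r=u-w=-\Delta w/\lambda.$$
The function $w$ is $C^2$, and $r$ and $f$ are Lipschitz. Integrating $\nu(\nabla r\cdot\nabla w)$ by parts gives
$$\nu(\nabla u\cdot\nabla w)=\nu(|\nabla w|^2)+\lambda\nu(r^2)+\nu(r\,\nabla f\cdot\nabla w).$$
Since $|\nabla f|\le\sqrt\lambda$, the last term is in absolute value at most half the sum of the first two. By (2), for every $h$ with $Ph=\nabla w$,
$$\mathcal E:=\nu(|\nabla w|^2)+\lambda\nu(r^2)\le2\|h\|_b\,\mathrm{SD}_b(\nu_f,\nu_g).\tag{6}$$

*Variance.* The triangle, Poincaré and Cauchy–Schwarz inequalities give
$$\operatorname{Var}_\nu u\le\Big(\frac{\kappa_P(\nu)}d+\frac1\lambda\Big)\mathcal E\le\frac{2\kappa_P(\nu)}d\,\mathcal E.\tag{7}$$

*Divergence.* Let $\rho$ be the probability measure proportional to $e^w\nu$, equivalently to $e^{-r}\nu_g$. Lemma 3 gives $|r|\le6$, so $\kappa_{LS}(\rho)\le e^{12}\kappa_{LS}(\nu_g)$. Therefore
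$$\mathrm{KL}(\nu\|\rho)\le C\frac{\kappa_{LS}(\nu_g)}d\,\nu(|\nabla w|^2).$$
Put $\varphi=e^r-1$. Then
$$\mathrm{KL}(\nu\|\nu_g)-\mathrm{KL}(\nu\|\rho)=\log\rho(e^r)-\nu(r)\le\nu(e^r-1-r)+(\rho-\nu)(\varphi).$$
Identify measures with their densities, and let $H^2=\int(\sqrt\rho-\sqrt\nu)^2d\tau$, which is at most $\mathrm{KL}(\nu\|\rho)$. The identity $\rho-\nu=(\sqrt\rho-\sqrt\nu)^2+2\sqrt\nu(\sqrt\rho-\sqrt\nu)$ yields
$$(\rho-\nu)(\varphi)\le\|\varphi\|_\infty H^2+2H\,\nu(\varphi^2)^{1/2}.$$
As $|r|\le6$, we conclude that
$$\mathrm{KL}(\nu\|\nu_g)\le C\big(\mathrm{KL}(\nu\|\rho)+\nu(r^2)\big)\le C\frac{\kappa_{LS}(\nu_g)}d\,\mathcal E.\tag{8}$$

Lemma 3 provides $h$ with $\|h\|_b\le C\beta(\beta+d)$ for bias-free energies, and with $\|h\|_b\le C\beta(\beta+d)^2/d$ in general. Substituting into (6)–(8) proves the theorem. ∎

### Proof of Theorem 2

*Upper bound.* Keep the notation above and put $s=\mathrm{SD}_b(\nu_f,\nu_g)$. By Theorem 1 and (1), we may assume $0<s\le1$. For $\mu\ge2\lambda$, partial fractions give
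$$R_\lambda\prod_{j=1}^dR_{j\mu}=c_0R_\lambda+\sum_{j=1}^dc_jR_{j\mu},$$
where
$$c_0=\prod_{j=1}^d\frac{j\mu}{j\mu-\lambda}\ge1,\qquad c_j=\frac\lambda{\lambda-j\mu}\prod_{i\ne j}\frac i{i-j}=O(1/\mu).$$
Let $\tilde w$ be the left side applied to $u$. Its multiplier on degree $\ell\ge1$ is at most $C\ell^{-2}\min(1,\mu/\ell^2)^d$. Lemma 1(a) therefore gives
$$\|\nabla\tilde w\|_b\le C\mu^{(d+1)/4}V(u)^{1/2}.$$
By Lemma 3, each $c_j\nabla R_{j\mu}u$ is the tangent part of a critic of norm at most $C\mu^{-1/2}$. Since $c_0w=\tilde w-\sum_{j\ge1}c_jR_{j\mu}u$, inequalities (6) and (7) give
$$V(u)\le Cs\big(\mu^{(d+1)/4}V(u)^{1/2}+\mu^{-1/2}\big).$$
Hence $V(u)\le C(s^2\mu^{(d+1)/2}+s\mu^{-1/2})$. Take $\mu=2\lambda s^{-2/(d+2)}$ and apply (1).

*Sharpness.* Let $D\asymp K^d$ be the dimension of the space of even harmonics with degrees in $[K,2K]$. Let $Y$ be $D^{-1/2}$ times a standard Gaussian element of this space. For fixed $i$ and $\omega$, the variable
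$$\tau(\sigma_\omega\nabla_iY)=-\tau\big(Y(\nabla_i\sigma_\omega-d\,x_i\sigma_\omega)\big)$$
is centered Gaussian, with variance at most $C/(KD)$ by Lemma 1(c). It is $CK\|Y\|_2$-Lipschitz in $\omega$. A union bound over a net of mesh $K^{-d-1}$ shows that, for large $K$, some realization satisfies
$$\tfrac12\le\|Y\|_2\le2,\qquad\sup_{i,\omega}|\tau(\sigma_\omega\nabla_iY)|\le CK^{-(d+1)/2}\sqrt{\log K}.$$
By Lemma 1(a), $g=cK^{-(d+3)/2}Y$ lies in $\mathcal F$ for small $c$. By (1) and (2),
$$\mathrm{KL}(\tau\|\nu_g)\asymp K^{-(d+3)},\qquad\mathrm{SD}_b(\tau,\nu_g)\le CK^{-(d+2)}\sqrt{\log K}.$$
Letting $K\to\infty$ rules out every larger exponent. ∎

Corollary 1 follows by inserting the bound of Lemma 2 into Theorems 1 and 2.

## C Proofs of Section 4.2

### Proof of Theorem 3(i)

Constants may now depend on $\alpha=|a_f|$. Put $t=a_f\cdot x/\alpha$, and write
$$f-g=v+b\cdot x,\qquad v=\tfrac12\int|\theta\cdot x|\,d\gamma(\theta),\qquad|\gamma|_{\rm TV}\le2\beta.$$
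KL is bounded on $\mathcal F$, so it suffices to prove $\mathrm{KL}\le C\sqrt s$ whenever $\mathrm{SD}_0(\nu_f,\nu_g)\le s$ with $s\in(0,1]$.

The field $\nabla v$ is odd and $Pb$ is even. So, for every even critic $h$, (2) gives
$$\Big|\int\big(\cosh(\alpha t)Pb-\sinh(\alpha t)\nabla v\big)\cdot h\;e^{-f_e}d\tau\Big|\le Cs\|h\|_0.\tag{9}$$

*The linear part.* Suppose $b\neq0$. Let $y$ be a unit coordinate orthogonal to $t$, and let $\epsilon\in(0,1]$. Take
$$h=\big(|t+\epsilon y|+|t-\epsilon y|-2|t|\big)\frac b{|b|}=2\sigma(\epsilon|y|-|t|)\frac b{|b|},$$
so that $\|h\|_0\le10$. The $\sinh$ term in (9) is $O(\epsilon^3)$, because $|h|\le2\epsilon$ and $h$ is supported in $\{|t|\le\epsilon\}$.

The $\cosh$ term has a nonnegative integrand and is at least $c|b|\epsilon^2$. Indeed, $|h|\ge\epsilon/4$ on $\{|t|\le\epsilon/8,\ |y|\ge1/4\}$. On each slice of this set at fixed $t$, the integral of $|Pb|^2/|b|^2$ is bounded below, by compactness and $d\ge2$.

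Thus $|b|\le C(\epsilon+s/\epsilon^2)$, and $\epsilon=s^{1/3}$ gives $|b|\le Cs^{1/3}$.

*The even part.* Now take
$$h=\int\theta\,\frac{|\theta\cdot x+\epsilon t|-|\theta\cdot x-\epsilon t|}{4\epsilon}\,d\gamma(\theta).$$
This critic is even, and $\|h\|_0\le C/\epsilon$. The quotient is bounded by $1/2$ and equals $\frac t2\operatorname{sign}(\theta\cdot x)$ when $|\theta\cdot x|>\epsilon$. Hence $\|Ph-t\nabla v\|_{L^1(\tau)}\le C\epsilon$. Since $t\sinh(\alpha t)\ge\alpha t^2$, (9) gives
$$\|t\nabla v\|_2^2\le C\big(s/\epsilon+\epsilon+|b|\,\|t\nabla v\|_2\big).$$
With $\epsilon=\sqrt s$ we obtain $\|t\nabla v\|_2^2\le C\sqrt s$.

*Removing the weight.* Up to normalization, the measure $t^2d\tau$ on $\{t>0\}$ is the image of the uniform measure on $\mathbb S^{d+2}\subset\mathbb R^d\times\mathbb R^3$ under $(x',z)\mapsto(x',|z|)$. Lifting a function along this map preserves the norm of its gradient. The Poincaré inequality on $\mathbb S^{d+2}$ and the evenness of $v$ give a constant $v_0$ such that $\varphi=v-v_0$ satisfies
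$$\|t\varphi\|_2^2\le\|t\nabla v\|_2^2/(d+2).$$
Integrating $\varphi^2$ against $\frac12\Delta t^2=1-(d+1)t^2$ gives the Hardy inequality
$$\|\varphi\|_2^2\le(d+1)\|t\varphi\|_2^2+2\|\varphi\|_2\|t\nabla v\|_2.$$
Together these imply $V(v)\le6\|t\nabla v\|_2^2$. So $V(f-g)\le V(v)+|b|^2\le C\sqrt s$. Apply (1) for the inequality and Lemma 2 for the rate. ∎

### Proof of Theorem 3(ii)

Every bias-free critic has the form $h_e+Mx$, with $h_e$ even and $M$ a matrix. If $f$ and $u$ are even, then $\nu_f(\nabla u\cdot h_e)=0$. Requiring $\nu_f(\nabla u\cdot Mx)=0$ for all $M$ imposes finitely many linear conditions, so some nonconstant even polynomial $u$ on the sphere satisfies them. It lies in $\mathcal F_1$ by Lemma 1(a). Take $g=f+\epsilon u$ with $\epsilon$ small. ∎

### Proof of Theorem 3(iii)

We show that the estimator fails under a small perturbation of $\tau$, and then change measure.

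Let $t=x_1$, and let $p=p(t)$ be a nonzero zonal harmonic of degree $4$ with $\|p\|_{\mathcal F_1}\le\beta/2$. Then $\tau(\nabla p\cdot h)=0$ for every bias-free critic. For even $h$ this follows from parity, and for $h=Mx$ from the fact that $\operatorname{div}(PMx)$ has degree at most $2$. Define
$$q(t)=e^{-p(t)}\int_0^te^{p(y)}dy,\qquad\text{so that}\quad\nabla q+q\nabla p=\nabla t.$$
The function $q$ is smooth and odd. It is not linear, since $q=ct$ would force $p'=0$. Consequently
$$N:=\inf_{b\in\mathbb R^{d+1}}\ \sup_{h\text{ even},\,\|h\|_0\le1}\tau\big((\nabla q+Pb)\cdot h\big)>0.$$
Indeed, the supremum defines a norm on continuous even fields, because $\mathcal F_1$ contains the even polynomials. The field $\nabla q$ lies outside the finite-dimensional space $\{Pb\}$.

Fix $A>0$. For large $n$, $\rho_n=(1+Aq/\sqrt n)\tau$ is a probability measure, and
$$\sqrt n\,\rho_n(\mathcal A_gh)=-\sqrt n\,\tau(\nabla g\cdot h)-A\,\tau\big((\nabla q+q\nabla g)\cdot h\big).\tag{10}$$
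For $g_n=p-At/\sqrt n\in\mathcal F$, the right side reduces to $A^2n^{-1/2}\tau(q\nabla t\cdot h)$. Thus $\sqrt n\,\mathrm{SD}_0(\rho_n,\nu_{g_n})\to0$.

For arbitrary $g\in\mathcal F$ and even $h$ with $\|h\|_0\le1$, we have $\tau(\nabla g\cdot h)=\tau(Pa_g\cdot h)$. Integration by parts also gives $|\tau(q\nabla g\cdot h)|\le CV(g)^{1/2}$. So (10) implies
$$\sqrt n\,\mathrm{SD}_0(\rho_n,\nu_g)\ge A\big(N-CV(g)^{1/2}\big).$$

Draw the samples from $\rho_n$ and apply Lemma 2 with $\delta=1/2$. Here $\epsilon_n=B/\sqrt n$, with $B$ independent of $A$. Comparing $\hat f$ with $g_n$ shows that, with probability at least $1/2$,
$$A\big(N-CV(\hat f)^{1/2}\big)\le2B+o(1).$$
Choose $A=5B/N$. For large $n$, the event $\Omega=\{CV(\hat f)^{1/2}\ge N/2\}$ then has $\rho_n^{\otimes n}$-probability at least $1/2$. By Cauchy–Schwarz,
$$\tfrac14\le\tau^{\otimes n}(\Omega)\,\big(1+A^2\|q\|_2^2/n\big)^n\le\tau^{\otimes n}(\Omega)\,e^{A^2\|q\|_2^2}.$$
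The claim follows from (1). ∎

## D Proofs of Section 4.3

Let $\mathcal H$ be the Hilbert space of kernel critics, and write $k_x=k(x,\cdot)$. Let $\Xi(x)\in\mathcal H$ represent the functional $h\mapsto\operatorname{div}(Ph)(x)$. Define
$$Tg=\int\nabla g(x)k_x\,d\tau(x)\in\mathcal H,\qquad t_\ell=\sum_j\|TY_{\ell j}\|^2.$$
Then $\mathrm{KSD}(\tau,\nu_g)=\|Tg\|^2$. Integration by parts gives $\tau(Y_{\ell j}\Xi)=-TY_{\ell j}$, and so
$$\Xi=-\sum_{\ell\ge1,\,j}Y_{\ell j}\,TY_{\ell j},\qquad\sum_\ell t_\ell=\tau(\|\Xi\|^2)<\infty.\tag{11}$$

### Proof of Proposition 1

We have $\phi_{\theta,K}=\sum_{\ell,j}(1-\chi(\ell/K))\hat\sigma_\ell Y_{\ell j}(\theta)Y_{\ell j}$. Averaging over $\theta$ gives
$$\int\|T\phi_{\theta,K}\|^2d\tau(\theta)\le\sum_{\ell>K}\hat\sigma_\ell^2t_\ell\le CK^{-(d+3)}.$$
Choose $\theta$ at which the integrand is at most its mean, and let $g$ be a small fixed multiple of $\phi_{\theta,K}$. Lemma 1(b) and (1) finish the proof. ∎

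### The empirical objective

From now on Assumption 1 holds and the samples come from $\tau$. Put $k_0=k(x,x)$ and
$$\xi=\sqrt n\,\nu_n(\Xi),\qquad G_ng=\sqrt n\int\nabla g(x)k_x\,d(\nu_n-\tau)(x).$$
Then
$$J(g):=n\,\mathrm{KSD}(\nu_n,\nu_g)=\|\xi-\sqrt n\,Tg-G_ng\|^2.$$
Since $\nabla k_x(x)=0$ and $\nabla g(x)\perp x$, the diagonal terms equal
$$\|\Xi(x)-\nabla g(x)k_x\|^2=\|\Xi(x)\|^2+k_0|\nabla g(x)|^2.$$
The two estimators therefore minimize $J(g)$ and $J(g)-k_0\nu_n(|\nabla g|^2)$, respectively, to within $1/n$. In both cases,
$$J(\hat f)-k_0\nu_n(|\nabla\hat f|^2)\le\inf_{\mathcal F}J+1/n.\tag{12}$$

The map $T$ commutes with rotations. By Schur's lemma, it sends harmonics of different degrees to orthogonal subspaces. Let $\zeta$ be the part of $\xi$ coming from the odd degrees $\ell\ge3$ in (11). Then $\|\zeta\|=O_P(1)$, $\langle\xi,\zeta\rangle=\|\zeta\|^2$ and $\zeta\perp T(\mathcal F_1)$. The inequality $\|a\|^2\ge2\langle a,\zeta\rangle-\|\zeta\|^2$ now gives
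$$J(g)\ge\|\zeta\|^2-2\|\zeta\|\,\|G_ng\|\qquad(g\in\mathcal F).\tag{13}$$

For deterministic $g$ we have $\mathbb E\|G_ng\|^2\le k_0\|\nabla g\|_2^2$. Summing over a basis bounds the Hilbert–Schmidt norm of $G_n$ on polynomials, so
$$\|G_ng\|\le O_P(K^{(d+2)/2})\,V(g)^{1/2}\quad\text{uniformly over }g\text{ of degree at most }2K.\tag{14}$$

**Lemma 4.** *Let $1\le K=K_n\le n^{1/3}$. Uniformly over $g\in\mathcal F$,*
$$\|G_ng\|\le O_P(1)\Big(K^{(d+2)/2}V(g)^{1/2}+\sqrt{(\log n)/K}\Big).$$
*Uniformly over the ball of $\mathcal F_1^b$,*
$$\nu_n(|\nabla g|^2)=\|\nabla g\|_2^2+O_P(n^{-1/2}),\qquad\|\nabla g\|_2^2\le C\big(K^2V(g)+1/K\big).$$

*Proof.* Write $g=S_Kg+\int\phi_{\theta,K}\,d\gamma(\theta)$. The first term is covered by (14), so we must bound $\sup_\theta\|G_n\phi_{\theta,K}\|$.

By Lemma 1(b), the vectors $\nabla\phi_{\theta,K}(x)k_x$ have norm at most $C$ and second moment at most $C/K$. Bernstein's inequality in Hilbert space (Pinelis, 1994) gives
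$$\mathbb P\Big(\|G_n\phi_{\theta,K}\|>C\big(\sqrt{y/K}+y/\sqrt n\big)\Big)\le2e^{-y}.$$
Take $y=(d+1)\log n$ and a union bound over a $1/n$-net of $\mathbb S^d$ of size $O(n^d)$. This gives the required bound on the net.

If $\theta'$ is a net point with $|\theta-\theta'|\le1/n$, then
$$|\nabla\phi_{\theta,K}(x)-\nabla\phi_{\theta',K}(x)|\le CK/n+\mathbf 1\{|\theta'\cdot x|\le1/n\}.$$
Here we used that $\theta\mapsto\nabla S_K\sigma_\theta(x)$ is a bounded polynomial of degree at most $2K$, and hence $CK$-Lipschitz. Each slab has measure $O(1/n)$. By Chernoff's bound, with probability tending to one all of them contain $O(\log n)$ samples. Passing from the net to the sphere thus costs $O((K+\log n)/\sqrt n)$, which is $O(\sqrt{(\log n)/K})$.

The second claim follows from the VC argument of Lemma 2, applied to the functions $\nabla\sigma_\omega\cdot\nabla\sigma_{\omega'}$. For the third, $\Pi_{<K}\nabla_ig$ depends only on $\Pi_{\le K}g$, so its norm is at most $CKV(g)^{1/2}$. Lemma 1(c) bounds $\Pi_{\ge K}\nabla_ig$. ∎

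**Lemma 5.** *Let $\Lambda\to\infty$ with $\Lambda=o(n)$, fix $\theta$, and put $\phi=\phi_{\theta,\Lambda}$. Then $Z_n=\langle\zeta,G_n\phi\rangle/\|\nabla\phi\|_2$ satisfies*
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\mathbb P(|Z_n|\le\epsilon)=0.$$

*Proof.* Let $v_n=\nabla\phi/\|\nabla\phi\|_2$. Then $v_n\to0$ weakly in $L^2$, and $\|v_n\|_\infty\le C\sqrt\Lambda=o(\sqrt n)$. Every subsequence has a further subsequence along which $v_nv_n^\top d\tau$ converges weakly to a positive semidefinite matrix-valued measure $\Sigma$. This measure is tangential and has total trace $1$.

The pair $(\zeta,G_n\phi/\|\nabla\phi\|_2)$ is a normalized sum of independent centered vectors satisfying Lindeberg's condition. It is tight in $\mathcal H^2$: its first component has a fixed trace-class covariance, and the set $\{k_x\}$ is compact. Its cross-covariances tend to zero because $v_n\to0$ weakly.

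Along the subsequence, the pair therefore converges to independent centered Gaussian vectors $(\zeta_\infty,\Gamma)$. Given $\zeta_\infty$, the limit $\langle\zeta_\infty,\Gamma\rangle$ of $Z_n$ is Gaussian with variance $Q(\zeta_\infty)=\int\zeta_\infty^\top\,d\Sigma\,\zeta_\infty$.

By rotation invariance, $\sum_jP(TY_{3j})(x)(TY_{3j})(x)^\top P=cP$ for a constant $c$. It is positive because $\tau(TY_{3j}\cdot\nabla Y_{3j})=\|TY_{3j}\|^2>0$. So $\mathbb EQ(\zeta_\infty)\ge c>0$. The null space of $Q$ is a closed subspace, and thus has Gaussian measure $0$ or $1$. Hence $Q(\zeta_\infty)>0$ almost surely. No subsequential limit of $Z_n$ has an atom at zero, which proves the lemma. ∎

### Proof of Theorem 4

The components of $\nabla Y_{\ell j}$ have degrees $\ell\pm1$, so $t_\ell\le C\ell^{d+1}(\hat k_{\ell-1}+\hat k_{\ell+1})$. Take $\Lambda=\lceil n^\eta\rceil$ with any fixed $0<\eta<1/(4d+6)$. If the eigenvalues decay exponentially, take instead $\Lambda=\lceil C\log n\rceil$ with $C$ large. In either case $\sum_{\ell\ge\Lambda}t_\ell\le n^{-2}$ for large $n$.

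Put $K=\lceil\Lambda\log n\log\log n\rceil$. By (1), both conclusions follow once we prove
$$\mathbb P\big(V(\hat f)\le K^{-(d+3)}\big)\to0.\tag{15}$$

*Energies in $\mathcal F_1$.* Define
$$g_0=-\sum_{\ell\in\mathcal I,\ 1\le\ell<\Lambda}\ \sum_j\nu_n(Y_{\ell j})\,Y_{\ell j}.$$
Then $\mathbb E\|g_0\|_2^2\le C\Lambda^d/n$. By Lemma 1(a), (14) and (11), the three quantities
$$\|g_0\|_{\mathcal F_1},\qquad\|G_ng_0\|,\qquad\|\xi-\sqrt n\,Tg_0-\zeta\|$$
are all $O_P(n^{-1/4})$.

Let $\phi=\phi_{\theta,\Lambda}$. We have $\sqrt n\|T\phi\|\le Cn^{-1/2}$ and $\|G_n\phi\|^2=O_P(1/\Lambda)$. For a small constant $c_1>0$, both $g_0\pm c_1\phi$ lie in $\mathcal F$ with probability tending to one. Choosing the better sign gives
$$\inf_{\mathcal F}J\le\|\zeta\|^2-2c_1|\langle\zeta,G_n\phi\rangle|+O_P(1/\Lambda).$$
Combining this with (12), (13) and Lemma 1(b), we obtain
$$c|Z_n|\Lambda^{-1/2}\le2\|\zeta\|\,\|G_n\hat f\|+k_0\nu_n(|\nabla\hat f|^2)+O_P(1/\Lambda).$$
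On the event in (15), Lemma 4 bounds the right side by a quantity that is $o_P(\Lambda^{-1/2})$. By Lemma 5, the probability of this event tends to zero.

*Energies in $\mathcal F_1^b$, U-statistic estimator.* Now include every degree $1\le\ell<\Lambda$ in $g_0$. The same estimates show that $\|g_0\|_{\mathcal F_1^b}$ and $\|\xi-\sqrt n\,Tg_0-G_ng_0\|$ are $O_P(n^{-1/4})$.

Fix $\delta>0$. By compactness, there is an orthogonal projection $E$ of $\mathcal H$, of finite rank $D\ge1$, such that $\|(I-E)vk_x\|^2\le\delta k_0|v|^2/4$ for all $v$ and $x$. Let $\mathcal U$ be the span of the functions
$$\phi_{\theta,\,8^j\Lambda}-\phi_{\theta,\,4\cdot8^j\Lambda},\qquad j=1,\dots,2D,$$
equipped with the norm $\|\nabla\cdot\|_2$. These functions have disjoint spectra, bounded $\mathcal F_1$ norms, and squared gradient norms of order $1/\Lambda$, with constants depending on $\delta$.

The squared Hilbert–Schmidt norm of $(I-E)G_n$ on $\mathcal U$ has mean at most $\delta Dk_0/2$. With probability at least $1-\delta$, it is at most $Dk_0/2$. The kernel of $EG_n$ in $\mathcal U$ has dimension at least $D$, so on this event it contains some $u\ne0$ with
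$$\|G_nu\|^2\le\tfrac12k_0\|\nabla u\|_2^2.$$
Scale $u$ so that $\|\nabla u\|_2^2=c_\delta/\Lambda$, with $c_\delta$ small enough to ensure $\|u\|_{\mathcal F_1}\le\beta/2$. As before, $\sqrt n\|Tu\|\le Cn^{-1/2}$.

By Lemma 4, the objective $J(g)-k_0\nu_n(|\nabla g|^2)$ at $g=g_0+u$ is at most $-k_0c_\delta/(2\Lambda)+o_P(1/\Lambda)$. Since $J\ge0$, it follows that
$$\nu_n(|\nabla\hat f|^2)\ge c_\delta/(2\Lambda)-o_P(1/\Lambda).$$
On the event in (15), Lemma 4 bounds the left side by $o_P(1/\Lambda)$. That event therefore has limiting probability at most $\delta$. Since $\delta$ is arbitrary, (15) follows. ∎
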